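# Wasserstein Distributionally Robust Optimization in High Dimensions: Large Deviations and the Optimal Ambiguity Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, the least conservative upper bound on the out-of-sample loss that fails with probability $e^{-rn}$ is the worst case over a relative entropy ball of radius $r$. We determine the corresponding bound for linear decisions when the dimension is comparable to, or larger than, the sample size $n$. Its ambiguity set is a type-2 Wasserstein ball of radius $R^2/n$ followed by a relative entropy ball of radius $r$, where $R$ is the norm of the high-dimensional part of the features. The bound holds simultaneously for all decisions, for any bounded Lipschitz loss, and for any feature distribution with bounded covariance and nearly orthogonal samples. No procedure with the same guarantee improves on it in the worst case, however it uses the data. The proof rests on a comparison inequality of Gordon type that holds at exponential scale and needs neither Gaussian features nor convexity.

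## 1 Introduction

A linear decision $\theta\in\mathbb R^d$ is judged by its risk
$$\mathcal R(\theta)=\mathbb E_{(X,Y)\sim\mathbb P}[\ell(Y,\theta^\top X)],$$
where $\mathbb P$ is known only through $n$ independent samples $(x_i,y_i)$ with empirical distribution $\widehat{\mathbb P}_n$. Regression corresponds to $\ell(y,\omega)=L(y-\omega)$ and classification to $\ell(y,\omega)=L(y\omega)$. A *certificate* is a measurable function $\hat c(\theta)$ of the decision and the samples, reported as an upper bound on $\mathcal R(\theta)$. *Disappointment* occurs when the risk exceeds it. Distributionally robust optimization (DRO) produces certificates by maximizing the expected loss over an ambiguity set around $\widehat{\mathbb P}_n$.

Aolaritei, Shafiee and Dörfler [1] analyzed DRO when $d$ is proportional to $n$, the features have norm of order one, and $\|\theta\|^2$ is of order $n$. For Gaussian features and convex losses they computed the estimation error produced by a ball of radius $\varepsilon_0/n$ in the discrepancy
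$$W_2(\mathbb Q,\mathbb Q')=\inf\big\{\mathbb E\|X-X'\|^2:\ (X,Y)\sim\mathbb Q,\ (X',Y)\sim\mathbb Q'\big\}.$$
As in their paper, no square root is taken and labels are not moved. They ask what survives for non-Gaussian features. They also propose a comparison with $f$-divergence balls, which are optimal with respect to disappointment in fixed dimension. We address the question behind both: which ambiguity set should be used in high dimensions, and with what radius?

Three lines of work bear on this question.

- **Optimality through large deviations.** Van Parys, Mohajerin Esfahani and Kuhn [23] proved that the relative entropy ball of radius $r$ gives the least conservative certificate whose disappointment probability decays at rate $r$; see also [3, 22]. Liu, Van Parys and Lam [15] smoothed this ball with a Wasserstein or Lévy–Prokhorov neighborhood, and [4] uses a related set for corrupted data. The shape of our ambiguity set is therefore theirs. In these works the dimension is fixed.

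- **Wasserstein radii.** For general features, the guarantees in [11, 14, 18] and the bounds on projected empirical measures in [2, 6] hold up to constants, logarithms or complexity terms. The sharp constant is known for Gaussian features, through Gordon's inequality [12]. It appears as a Moreau envelope bound in Zhou et al. [28, 29] and as a Wasserstein radius in Montanari and Zhou [17]. These results do not identify the optimal exponent.

- **Non-Gaussian features.** Montanari and Saeed [16] transfer optimal values of nonconvex problems to a Gaussian model when the relevant projections are asymptotically normal. Wen et al. [25] treat a random feature model in which normality fails. The papers [26, 27] treat convex problems under concentration assumptions on the features.

A *model* is a sequence of distributions $\mathbb P=\mathbb P_n$ on $\mathbb R^d\times\mathbb R$, with $d=d_n$ arbitrary. Fix $R\ge0$. We call a model *admissible* if it satisfies the following assumption.

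**Assumption 1.1 (Nearly orthogonal features).** There is an orthogonal decomposition $X=X_\parallel+X_\perp$, with $X_\parallel$ the projection onto a deterministic subspace of dimension $o(n)$, such that:

(i) $\|X_\parallel\|$ is bounded in probability, and $\Pr(\|X_\perp\|>R+\delta)\to0$ for every $\delta>0$.

(ii) $\sup_n n\,\|\mathbb E[X_\perp X_\perp^\top]\|<\infty$.

(iii) $n\Pr(|X_\perp^\top X'_\perp|>\delta)\to0$ for every $\delta>0$, where $X'$ is an independent copy of $X$.

The subspace need not be known, and the labels are arbitrary. The features $\mathcal N(0,I_d/d)$ of [1] are admissible with $R=1$. A model is also admissible whenever $\|X\|\le R$ and $\sup_{\|v\|=1}\mathbb E|\sqrt n\,v^\top X|^p$ is bounded for some $p>2$.

For a less Gaussian example, split $d\asymp n$ coordinates into equal blocks whose size diverges arbitrarily slowly, and draw $X$ uniformly from the unit sphere of a random block. This model is admissible, although its projections need not be normal and its quadratic forms need not concentrate.

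**Assumption 1.2 (Loss).** The function $\ell:\mathbb R^2\to[0,1]$ is continuous, $\sup\ell=1$, and $\ell(y,\cdot)$ is $\Lambda$-Lipschitz for every $y$.

For $r>0$, a certificate is *reliable at rate $r$* if, for every admissible model and all $B,\delta>0$,
$$\limsup_{n\to\infty}\frac1n\log\Pr\Big(\mathcal R(\theta)>\hat c(\theta)+\delta\ \text{ for some }\theta\text{ with }\|\theta\|^2\le Bn\Big)\le-r.\tag{1}$$
Since (1) is uniform in $\theta$, it covers every way of training and tuning the decision on the same samples. With $D$ denoting relative entropy, the certificate we study is
$$\hat c_r(\theta)=\sup_{\mathbb Q,\mathbb Q'}\Big\{\mathbb E_{\mathbb Q}[\ell(Y,\theta^\top X)]:\ W_2(\mathbb Q',\widehat{\mathbb P}_n)\le\frac{R^2}{n},\ \ D(\mathbb Q'\|\mathbb Q)\le r\Big\}.\tag{2}$$

**Contributions.**

1) **A comparison inequality without Gaussianity.** Theorem 2.1 bounds the exponential moment of a nonconvex empirical process, with sharp constants, under Assumption 1.1 alone.

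2) **The optimal ambiguity set.** The certificate (2) is reliable at rate $r$ (Theorem 4.1). It is minimax optimal among all reliable certificates. It is pointwise smallest among upper semicontinuous ones that depend on the labels, the fitted values and $\|\theta\|$ (Theorem 4.2).

3) **Wasserstein versus divergence balls.** The Wasserstein ball with $\varepsilon_0=R^2$ restores Hoeffding's exponent uniformly in $\theta$, and no smaller $\varepsilon_0$ is valid (Corollary 4.3). A divergence ball alone gives only a trivial certificate (Corollary 4.6).

**Paper organization.** Section 2 states the comparison inequality. Section 3 reformulates (2) so that the inequality applies. Section 4 contains the main results, and Section 5 lists open problems. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The Moreau envelope of $\psi(y,\cdot)$ is
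$$e_\psi(y,\omega;\tau)=\inf_{v\in\mathbb R}\ \psi(y,\omega+v)+\frac{v^2}{2\tau}.$$
The empirical distribution of the pairs $(y_i,\theta^\top x_i)$ is $\hat\mu_\theta$. We also use $W_2$ for distributions of pairs $(y,\omega)$, again moving only $\omega$. Probabilities are outer probabilities where necessary, and "w.p.a. 1" means with probability approaching one.

## 2 An Exponential Comparison Inequality

For a fixed $\theta$, the exponential of $\sum_i\psi(y_i,\theta^\top x_i)-n\log\mathbb E e^{\psi(Y,\theta^\top X)}$ has mean one. This identity underlies the classical large deviation bounds. The next theorem gives the price of maximizing over $\theta$ inside the expectation.

**Theorem 2.1 (Exponential comparison).** Let the model be admissible. Let $\psi$ be bounded, measurable, and Lipschitz in $\omega$ uniformly in $y$. For $\tau,B>0$, set
$$F=\sup_{\|\theta\|^2\le Bn}\Big\{\sum_{i=1}^ne_\psi(y_i,\theta^\top x_i;\tau)-n\log\mathbb E_{\mathbb P}\,e^{\psi(Y,\theta^\top X)}-\frac{R^2\|\theta\|^2}{2\tau}\Big\}.\tag{3}$$
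Then $\limsup_{n\to\infty}n^{-1}\log\mathbb E\,e^F\le0$.

The proof interpolates between (3) and a problem in which $\theta$ interacts only with a Gaussian vector. This follows the pattern of Gordon's inequality [12] and of its exponential form used by Stojnic [21]. Their arguments rest on integration by parts in the Gaussian features, which is not available here.

We replace it with Lemma D.3. For nearly orthogonal features, the projections of *any* sub-Gaussian random vectors satisfy an approximate Gaussian integration by parts formula. We make the decision sub-Gaussian by maximizing over the parameters of the interpolation.

Several ingredients come from earlier work. Obtaining concentration at such a maximizer is an idea of Mourrat [19]. Conditioning on a weak Gaussian observation comes from [7, 8]. The polynomial approximation of a Gibbs measure is used in [16], and the Gaussian reference measure is the one in PAC-Bayesian margin bounds [13].

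## 3 Wasserstein–Entropy Distributionally Robust Optimization

For a distribution $\mu$ of a pair $(Y,\Omega)$ and $r,t\ge0$, define
$$c_r(\mu,t)=\sup_{\mu',\nu}\big\{\mathbb E_\nu[\ell]:\ W_2(\mu',\mu)\le t,\ D(\mu'\|\nu)\le r\big\}.$$
For $\theta\ne0$,
$$\hat c_r(\theta)=c_r\big(\hat\mu_\theta,\ R^2\|\theta\|^2/n\big).\tag{4}$$
Indeed, projection onto $(y,\theta^\top x)$ multiplies transport costs by at most $\|\theta\|^2$ and does not increase relative entropy. Conversely, $\mu'$ lifts to a distribution $\mathbb Q'$ by moving the samples along $\theta$. Then $\nu$ lifts by using the same conditional law of $X$ given $(Y,\theta^\top X)$. We take (4) as the definition at $\theta=0$.

We use the usual duality for Wasserstein balls [5].

**Fact 3.1 (Wasserstein duality).** If $\psi$ is bounded, continuous, and Lipschitz in $\omega$ uniformly in $y$, then for $t\ge0$,
$$\inf_{W_2(\mu',\mu)\le t}\mathbb E_{\mu'}[\psi]=\sup_{\tau>0}\Big\{\mathbb E_\mu[e_\psi(Y,\Omega;\tau)]-\frac t{2\tau}\Big\}.$$

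It reduces the certificate to a problem in two scalar variables.

**Lemma 3.2 (Scalar reformulation).** Let Assumption 1.2 hold, let $r>0$, and put $\psi_\alpha=\log(\alpha-\ell)$. Then
$$c_r(\mu,t)=\inf_{\alpha>1,\ \tau>0}\Big\{\alpha-\exp\Big(\mathbb E_\mu[e_{\psi_\alpha}(Y,\Omega;\tau)]-\frac t{2\tau}-r\Big)\Big\}.\tag{5}$$
Moreover, for all $\delta,\bar t>0$ there is a finite set of pairs $(\alpha,\tau)$ over which the minimum is at most $c_r(\mu,t)+\delta$, simultaneously for all $\mu$ and all $t\le\bar t$.

## 4 High-Dimensional Disappointment Analysis

Assumption 1.2 is in force throughout this section.

### 4.1 Reliability

**Theorem 4.1 (Reliability of $\hat c_r$).** For every $r>0$, the certificate $\hat c_r$ is reliable at rate $r$.

If $d=o(n)$, one may take $X_\perp=0$ and $R=0$, and (2) becomes the relative entropy certificate of [23]. In higher dimensions the entropy radius is unchanged, and the effect of dimension is absorbed entirely by the Wasserstein radius $R^2/n$.

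### 4.2 Optimality

An *instance of $(\mu,t)$* is an admissible model together with deterministic decisions $\theta_n$ such that $(Y,\theta_n^\top X)\sim\mu$ and $R^2\|\theta_n\|^2/n=t$. On every instance the risk is $\mathbb E_\mu[\ell]$, so a larger certificate is a more conservative one.

**Theorem 4.2 (Optimality of $\hat c_r$).** Let $R,r,t>0$, and let $\mathbb E_\mu[\Omega^2]<\infty$.

(i) On every instance of $(\mu,t)$ and for every $\delta>0$, we have $\hat c_r(\theta_n)\le c_r(\mu,t)+\delta$ w.p.a. 1.

(ii) Let $\hat c$ be any certificate that is reliable at rate $r$. For every $\delta>0$ there is an instance of $(\mu,t)$ on which $\hat c(\theta_n)\ge c_r(\mu,t)-\delta$ w.p.a. 1.

(iii) Suppose in addition that $\hat c(\theta)=c(\hat\mu_\theta,R^2\|\theta\|^2/n)$, where $c$ is weakly upper semicontinuous in its first argument. Then $\hat c(\theta)\ge\hat c_r(\theta)$ for every sample and every $\theta\ne0$.

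Part (ii) allows the certificate to use the full feature matrix, for example through resampling or a learned transport cost. Its proof uses only models with $d/n\to\rho\in(0,\infty)$ that are Gaussian outside three directions. Part (iii) is the high-dimensional counterpart of the dominance property in [23].

### 4.3 Wasserstein Balls and Divergence Balls

The certificate $\hat c_0$ is the objective of the type-2 estimator in [1] with $\varepsilon_0=R^2$.

**Corollary 4.3 (The Wasserstein radius).**

(i) For every admissible model and all $B,\delta>0$,
$$\Pr\big(\mathcal R(\theta)>\hat c_0(\theta)+\delta\text{ for some }\|\theta\|^2\le Bn\big)\le e^{-2\delta^2n+o(n)}.$$

(ii) Consider any admissible feature distribution with $\|X_\perp\|\to R>0$ in probability, and use a radius $\varepsilon_0/n$ with $\varepsilon_0<R^2$ instead. Then there are labels, a loss and $B,\delta>0$ for which this probability is at least $1/2-o(1)$.

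**Remark 4.4 (Unbounded losses).** For unbounded $\ell$, the value $c_r$ is infinite when $r>0$, as in fixed dimension. Corollary 4.3(i) still applies to truncations. Let $\ell(y,\omega)=L(y-\omega)$ with $L\ge0$ convex, and suppose that $\ell(Y,\theta^\top X)$ is uniformly integrable over $n$ and $\|\theta\|^2\le Bn$. Applying the corollary to $\min(\ell,M)/M$ with $M$ large shows that the disappointment probability tends to zero.

**Example 4.5 (Near-orthogonality cannot be dropped).** Let $X$ be uniform on the standard basis of $\mathbb R^{\lfloor n/k\rfloor}$, so that Assumption 1.1(i)–(ii) hold with $R=1$. Let $\ell(y,\omega)=\min(\omega^2,1)$, and let $\theta$ be the indicator of the coordinates that were not sampled. Then $\mathcal R(\theta)\to e^{-k}$ and $\|\theta\|^2/n\to e^{-k}/k$ in probability. All fitted values vanish, so the Wasserstein certificate with radius $\varepsilon_0/n$ is at most $\varepsilon_0\|\theta\|^2/n$. It fails whenever $k>\varepsilon_0$.

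For $\theta\neq0$, the worst case over an $f$-divergence ball of any deterministic radius depends only on the pairs $(y_i,\theta^\top x_i)$. Such certificates carry no useful information in high dimensions.

**Corollary 4.6 (Divergence balls).** Let $R>0$. Suppose that $\hat c(\theta)$, for $\theta\ne0$, is a function of the pairs $(y_i,\theta^\top x_i)_{i\le n}$ alone, and that $\hat c$ is reliable at some positive rate. If these pairs are i.i.d. with law $\mu$ and $\mathbb E_\mu[\Omega^2]<\infty$, then for every $\delta>0$,
$$\hat c(\theta)\ge\mathbb E_\mu\big[\sup\nolimits_\omega\ell(Y,\omega)\big]-\delta\quad\text{w.p.a. }1.$$

## 5 Conclusion and Future Work

In the scaling of [1], an exponential out-of-sample guarantee determines the ambiguity set. It is a type-2 Wasserstein ball of radius $R^2/n$ followed by a relative entropy ball whose radius is the required exponent. We leave three questions open.

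1. *Finite samples.* The proof gives only a slowly decaying error in the exponent. Its true order is not determined here.
2. *Individual models.* Theorem 4.2 concerns the admissible class as a whole. A known covariance may permit a smaller certificate.
3. *Other geometries.* It is natural to seek the optimal set when decisions are measured in a non-Euclidean norm.

## A Proofs for Section 2

**Proof of Theorem 2.1.** The proof uses the three lemmas of Appendix D, which can be read first.

We prove slightly more than stated. The sample $z$ may lie in any measurable space, with features $x=x(z)$. The function $\psi(z,\omega)$ may depend on $n$, provided $|\psi|\le M$ and $\psi(z,\cdot)$ is $\Lambda$-Lipschitz for fixed $M,\Lambda$.

We write $\mathbb E_z$ for the average over an independent sample, and $C_1$ for constants depending only on $M,\Lambda,\tau$. Note that $|F|\le2Mn$. If the predictions $\theta^\top x(z)$ are changed by amounts $\Delta(z)$, the first two terms of (3) change by at most
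$$C_1\Big(\sum_i\min(|\Delta(z_i)|,1)+n\,\mathbb E_z\min(|\Delta(z)|,1)\Big).\tag{6}$$

**Step 1: We reduce to finitely supported models with bounded features and $d=O(n)$.**

*Truncation.* Setting $x=0$ on a set of probability $o(1)$ preserves admissibility and does not affect the claim. Indeed, for each $\eta>0$, the probability that more than $\eta n$ samples fall in that set is superexponentially small, and otherwise (6) applies.

We may thus assume $\|x_\parallel\|\le A_n$ for any given $A_n\to\infty$, and $\|x_\perp\|\le R'$ for any fixed $R'>R$. Replacing $R$ by $R'$ changes $F$ by at most $(R'^2-R^2)Bn/(2\tau)$. After rescaling, it therefore suffices to treat $\|x_\perp\|\le R=1$.

*Removal of $x_\parallel$.* Suppose the subspace has dimension $k\ge1$, and take $A_n=\sqrt{n/k}$. Round the $k$ coordinates of $\theta_\parallel$ independently and without bias to the lattice of mesh $k/n$. The expectation of (6) is then at most $C_1nA_nk/n=o(n)$.

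By a volume bound, the rounded vector $\bar\theta$ takes at most $(Cn/k)^{3k/2}=e^{o(n)}$ values. Hence $e^F\le e^{o(n)}\sum_{\bar\theta}e^{F_{\bar\theta}}$, where $F_{\bar\theta}$ is (3) for the features $x_\perp$ and the function $\psi(z,\bar\theta^\top x_\parallel+\omega)$. Since $\psi$ may depend on $n$, we can treat the worst $\bar\theta$ and assume $x=x_\perp$.

We may now let $\theta$ range over $\mathbb R^d$, because the unconstrained supremum is attained in $\|\theta\|^2\le8M\tau n$.

*Dimension.* Fix an integer $L$, and let $J$ be an $Ln\times d$ matrix with independent $\mathcal N(0,1/(Ln))$ entries. With $\Sigma=\mathbb E_z[xx^\top]$, the standard Gaussian estimates [24] give
$$\Pr{}_{\!J}\big(|(Jx)^\top Jx'-x^\top x'|>n^{-1/4}\big)\le4e^{-c\sqrt n},\qquad\mathbb E\|J\Sigma^{1/2}\|\le\|\Sigma\|^{1/2}+(Ln)^{-1/2},$$
for all $\|x\|,\|x'\|\le1$. By Markov's inequality there are sets $\mathcal J_n$ of probability at least $1/2$ such that the features $J_nx$ are admissible, with $R=1$ and no parallel part, for every choice of $J_n\in\mathcal J_n$.

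For $\|\theta\|^2\le8M\tau n$ we have $\mathbb E_J((Jx)^\top J\theta-x^\top\theta)^2\le C_1/L$ and $\mathbb E_J\big|\|J\theta\|^2-\|\theta\|^2\big|=o(n)$. Let $F_J$ denote the supremum for the features $Jx$. By (6),
$$F\le\mathbb E_J[F_J\mid\mathcal J_n]+C_1n/\sqrt L+o(n).$$
By Jensen's inequality, and since $L$ is arbitrary, it suffices to treat the features $J_nx$. We truncate these once more.

*Finite support.* By the Arzelà–Ascoli theorem, the sample space has a finite measurable partition with the following properties. On each cell, $x$ varies by at most $n^{-2}$, and $\psi$ and $e_\psi$ vary by at most $1/n$ uniformly in $\omega^2\le8M\tau n$. Replacing each sample by a representative of its cell changes $F$ by $O(1)$.

Before this last replacement, $n\mathbb E|x^\top x'|^3\le\delta n\|\Sigma\|+n\Pr(|x^\top x'|>\delta)$ for every $\delta>0$, so the left side tends to zero. The replacement changes both it and $n\|\Sigma\|$ by $O(1/n)$. We may therefore assume that $z$ has finite support and that
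$$\|x\|\le1,\qquad d\le C_0n,\qquad n\|\Sigma\|\le C_0,\qquad\kappa:=\frac1n+n\,\mathbb E|x^\top x'|^3\to0.\tag{7}$$
Set $\sigma^2=\frac12\log(1/\kappa)$ and $\lambda=\sigma^{-1/4}$. Thus $\sigma\to\infty$ and $\lambda\to0$.

**Step 2: We connect $e_\psi$ to $\psi$ by a smooth path.**

Define
$$\tilde\varphi(t,z,\omega)=\sup_v\Big\{e_\psi(z,\omega+v;\tau)-\frac{v^2}{2t}\Big\},\qquad\tilde\varphi(0,\cdot)=e_\psi.$$
Then $|\tilde\varphi|\le M$ and $\tilde\varphi(\tau,\cdot)\le\psi$. The function $\tilde\varphi$ is $\Lambda$-Lipschitz in $\omega$ and $\Lambda^2/2$-Lipschitz in $t$. By the Hopf–Lax formula [9, Section 3.3], it satisfies $\partial_t\tilde\varphi=\frac12(\partial_\omega\tilde\varphi)^2$ almost everywhere.

Fix $\eta>0$. Let $\varphi(t,z,\omega)$ be the average of $\tilde\varphi(t+t',z,\omega+\omega')$ against a smooth density supported in $(0,\eta)^2$. Then $|\varphi-\tilde\varphi|\le C_1\eta$, and each derivative of $\varphi$ is bounded uniformly in $n$ and $z$. Write a dot for $\partial_t$ and a prime for $\partial_\omega$. By Jensen's inequality,
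$$\dot\varphi\ge\tfrac12(\varphi')^2.\tag{8}$$

**Step 3: We construct an interpolation and evaluate its endpoints.**

Fix $\beta>1$ and $K\ge2\tau$. The parameters of the interpolation are $\gamma\in[0,1]$, a vector $m\in\mathbb R^d$, a matrix $S\succeq0$, and four functions on the support of $z$:
$$a(z)\in\mathbb R,\qquad b(z)\ge0,\qquad T(z)\ge0,\qquad g(z)\in\mathbb C.$$
Let $G,G_1,\dots,G_n\sim\mathcal N(0,1)$ and $\Gamma\sim\mathcal N(0,I_d)$ be independent of each other and of the samples. Put
$$\omega(\theta)=a(z)+\sqrt{b(z)}\,G+\gamma\,x^\top\theta,$$
and let $\omega_i(\theta)$ be the same expression at $(z_i,G_i)$. With $\pi=\mathcal N(0,\tau I_d/\beta)$, define
$$\begin{aligned}H(\theta)={}&\sum_{i=1}^n\varphi(T(z_i),z_i,\omega_i(\theta))-n\log\mathbb E_{z,G}\,e^{\varphi(\tau,z,\omega(\theta))}\\&+\theta^\top S^{1/2}\Gamma-\tfrac12\theta^\top S\theta+\tfrac1Km^\top\theta+n\operatorname{Re}\mathbb E_z\big[g\,e^{\mathrm i\lambda x^\top\theta}\big],\end{aligned}$$
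$$\mathcal Z=\int e^{\beta H}d\pi,\qquad\Psi=\log\mathbb E\,\mathcal Z^{1/\beta}.$$
We maximize over all the parameters the function
$$\Phi=\Psi-\frac\tau2\operatorname{tr}S-\frac{\|m\|^2}{2K}-\frac{Kn}2\mathbb E_z\big[(T-\tau(1-\gamma^2))^2+|g|^2\big]-\mathbb E_z[a^2+b]+\frac{n(1-\gamma)}K.$$

With $h=S^{1/2}\Gamma+m/K$, Gaussian integration gives
$$\frac1\beta\log\int e^{\beta(h^\top\theta-\theta^\top S\theta/2)}d\pi\le\frac12h^\top(S+\tau^{-1}I)^{-1}h,$$
$$\log\mathbb E_\Gamma\,e^{h^\top(S+\tau^{-1}I)^{-1}h/2}=\frac12\log\det(I+\tau S)+\frac{\tau\|m\|^2}{2K^2}.$$
Consequently,
$$\Psi\le2Mn+n\mathbb E_z|g|+\frac12\log\det(I+\tau S)+\frac{\|m\|^2}{4K}.\tag{9}$$
The same Gaussian bounds hold locally uniformly in the parameters. They justify the continuity of $\Psi$ and the differentiations below.

By (9), $\Phi$ tends to $-\infty$ as the parameters tend to infinity, so it has a maximizer. At the point where $\gamma=1$ and all other parameters vanish, $\Phi=\Psi\ge-2Mn$. Hence (9) also shows that the maximizer satisfies
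$$\|m\|^2+\mathbb E_z[a^2]\le Cn.\tag{10}$$
Here and below, $C$ may depend on $M,\Lambda,\tau,C_0,\eta,\beta,K$, but not on $n$.

At that same point with $\gamma=1$, apply the Gibbs variational principle with the measure $\mathcal N(\theta,\tau I_d/\beta)$. Its relative entropy with respect to $\pi$ is $\beta\|\theta\|^2/(2\tau)$. Together with (6) and Step 2, this gives $\beta^{-1}\log\mathcal Z\ge F-C_1n(\eta+\beta^{-1/2})$. Therefore
$$\log\mathbb E\,e^F\le\max\Phi+C_1n(\eta+\beta^{-1/2}).\tag{11}$$

At any point with $\gamma=0$, the first two terms of $H$ do not depend on $\theta$ or $\Gamma$. The term $2Mn$ in (9) can then be replaced by
$$n\log\frac{\mathbb E_{z,G}\,e^{\varphi(T(z),z,\omega)}}{\mathbb E_{z,G}\,e^{\varphi(\tau,z,\omega)}}\le C_1n\,\mathbb E_z|T-\tau|.$$
Using $\log\det(I+\tau S)\le\tau\operatorname{tr}S$ and the quadratic penalties on $T$ and $g$, we obtain
$$\Phi\le C_1n/K\quad\text{whenever }\gamma=0.\tag{12}$$

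It remains to prove that the maximizer has $\gamma=0$ for all large $n$. The theorem then follows from (11) and (12), since $\eta,\beta,K$ are arbitrary.

**Step 4: We derive four consequences of maximality.**

Fix the parameters at the maximizer. Define a probability measure $\mathbf P$, with expectation $\mathbf E$, in two stages. First reweight the law of $((z_i,G_i)_{i\le n},\Gamma)$ by a density proportional to $\mathcal Z^{1/\beta}$. Then draw $\theta^1,\theta^2,\dots$ independently from $e^{\beta H}\pi/\mathcal Z$.

If $H$ is replaced by $H+H'$ and $\Psi$ becomes $\Psi'$, Jensen's inequality for the power $\beta$ gives
$$\mathbf E\,e^{H'(\theta^1)}\le e^{\Psi'-\Psi}.\tag{13}$$

*Variation of $m$.* Put $u^j=\theta^j-m$. Replacing $m$ by $m+Kh$ and using (13) and maximality gives $\mathbf E\,e^{h^\top u^j}\le e^{K\|h\|^2/2}$. Thus $u^j$ and $\Delta=\theta^1-\theta^2$ are regular in the sense of Appendix D.

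*Variation of $S$.* Adding $\epsilon xx^\top$ to $S$ amounts in law to adding $\sqrt\epsilon\,G'x^\top\theta-\epsilon(x^\top\theta)^2/2$ to $H$, with $G'$ a new standard normal variable. The derivative of $\Psi$ at $\epsilon=0$ is
$$\tfrac12\mathbf E\big[\beta(x^\top\theta^1)^2-(\beta-1)(x^\top\theta^1)(x^\top\theta^2)-(x^\top\theta^1)^2\big]=\tfrac{\beta-1}4\mathbf E(x^\top\Delta)^2.$$
By maximality it is at most $\tau\|x\|^2/2$. Hence
$$(\beta-1)\,\mathbf E(x^\top\Delta)^2\le2\tau\qquad\text{for every fixed }\|x\|\le1.\tag{14}$$

*Variation of $T$.* Put $p(z)=K(T(z)-\tau(1-\gamma^2))$. Since $\Psi$ is nondecreasing in $T$, maximality forces $p\ge0$. For a function $0\le w\le1$ and $0\le s\le1$, replace $T$ by $T+sw$. Taylor's formula and (13) give
$$\mathbf E\exp\Big(s\sum_iw(z_i)\,\dot\varphi(T(z_i),z_i,\omega_i(\theta^1))-sn\,\mathbb E_z[pw]\Big)\le e^{Cns^2}.\tag{15}$$

*Variation of $g$.* For a complex function with $|w|\le1$, replace $g$ by $g+sw$. With $g^*$ the complex conjugate, this gives
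$$\mathbf E\exp\Big(sn\operatorname{Re}\mathbb E_z\big[w\,(e^{\mathrm i\lambda x^\top\theta^1}-Kg^*)\big]\Big)\le e^{Kns^2/2}.$$
Let $U$ be the observation in Lemma D.2 for $u=v=u^1$. Apply Lemma D.1(i), choosing $w$ as the conjugate phase of $\mathbf E[e^{\mathrm i\lambda x^\top\theta^1}\mid U]-Kg^*$. This shows that the conditional expectation is within $C/\sigma$ of the deterministic function $Kg^*$ in $L^1$. It is therefore within $2C/\sigma$ of its own mean.

Multiply by $e^{-\mathrm i\lambda x^\top m}$, take real parts, and use $|\xi^2-2\lambda^{-2}(1-\cos\lambda\xi)|\le\lambda^2\xi^4$. With $\varsigma(z)=\mathbf E(x^\top u^1)^2\le C$, we obtain
$$\mathbf E\,\mathbb E_z\big|\mathbf E[(x^\top u^1)^2\mid U]-\varsigma\big|\le\frac C{\sigma\lambda^2}+C\lambda^2\to0.$$
Write $q_{jk}=q(u^j,u^k)$, with $q$ as in Appendix D. Lemma D.2 now gives
$$\mathbf E\,\mathbb E_z|q_{11}-\varsigma|\to0.\tag{16}$$

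**Step 5: We differentiate in a direction that decreases $\gamma$.**

Suppose that $\gamma>0$ along a subsequence. For small $\epsilon\ge0$, replace $(\gamma,a,b)$ by
$$\big(\gamma-\epsilon,\ \ a+\epsilon\,x^\top m,\ \ b+2\epsilon\gamma\varsigma\big),$$
keeping the other parameters fixed.

Let $\varphi_j$ denote $\varphi(T(z_n),z_n,\omega_n(\theta^j))$, and likewise for its derivatives. Let $\chi=e^{\varphi(\tau,z,\cdot)}$, evaluated at $\omega(\theta^1)$. The heat equation for the variance $b$ and the symmetry among the samples give, at $\epsilon=0$,
$$\begin{aligned}\frac1n\frac{d\Psi}{d\epsilon}={}&\mathbf E\Big[-\varphi_1'\,x_n^\top u^1+\gamma\varsigma(z_n)\big(\varphi_1''+\beta\varphi_1'^2-(\beta-1)\varphi_1'\varphi_2'\big)\Big]\\&-\mathbf E\,\frac{\mathbb E_{z,G}[-\chi'\,x^\top u^1+\gamma\varsigma\chi'']}{\mathbb E_{z,G}[\chi]}.\end{aligned}\tag{17}$$
The denominator in the second line is at least $e^{-M}$. That line is therefore $o(1)$, by Lemma D.3 with $k=1$ and (16).

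For the first line, define $\mathbf P^-$ like $\mathbf P$, but with the $n$th summand deleted from $H$. Under $\mathbf P^-$, the pair $(z_n,G_n)$ has its original law and is independent of the $\theta^j$. For each fixed $k$, the laws of $(z_n,G_n,\theta^1,\dots,\theta^k)$ under $\mathbf P$ and $\mathbf P^-$ have densities with respect to each other that are bounded uniformly in $n$.

This has two consequences. The $u^j$ are regular under $\mathbf P^-$. Also, an $L^1$ estimate under $\mathbf P$ with an independent $z$, such as (16), remains true up to a constant with $z=z_n$.

Let $\langle\cdot\rangle$ average over the $\theta^j$ under $\mathbf P^-$, given all other variables, and put $Z=\langle e^{\beta\varphi_1}\rangle\in[e^{-\beta M},e^{\beta M}]$. Evaluate $q_{jk}$ at $z_n$. We claim that for every fixed $C^1$ function $f$ on this interval,
$$\begin{aligned}\mathbf E^-\big[f(Z)\langle\varphi_1'e^{\beta\varphi_1}x_n^\top u^1\rangle\big]={}&\gamma\,\mathbf E^-\big[f(Z)\langle(\varphi_1''+\beta\varphi_1'^2)e^{\beta\varphi_1}q_{11}\rangle\big]\\&+\gamma\beta\,\mathbf E^-\big[f'(Z)\langle\varphi_1'\varphi_2'e^{\beta(\varphi_1+\varphi_2)}q_{12}\rangle\big]+o(1).\end{aligned}$$
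For $f(Z)=Z^{k-1}$, this is Lemma D.3 applied to $\mathbb E_{G_n}[\varphi_1'\prod_{j\le k}e^{\beta\varphi_j}]$, viewed as a function of $z_n$ and $(x_n^\top u^j)_{j\le k}$. The general case follows by polynomial approximation in $C^1$, since $x_n^\top u^1$ and $q_{jk}$ are bounded in $L^2$.

Take $f(Z)=Z^{1/\beta-1}$ and divide by $\mathbf E^-Z^{1/\beta}\ge e^{-M}$. This converts the averages back to $\mathbf P$:
$$\mathbf E[\varphi_1'\,x_n^\top u^1]=\gamma\,\mathbf E\big[(\varphi_1''+\beta\varphi_1'^2)q_{11}-(\beta-1)\varphi_1'\varphi_2'q_{12}\big]+o(1).$$
Substitute this into (17). Using (16) and $q(\Delta,\Delta)=q_{11}+q_{22}-2q_{12}$, we get
$$\frac1n\frac{d\Psi}{d\epsilon}=-\frac{\gamma(\beta-1)}2\,\mathbf E\big[\varphi_1'\varphi_2'\;q(\Delta,\Delta)(z_n)\big]+o(1).\tag{18}$$

**Step 6: We show that $\Phi$ increases in this direction.**

Now let $U$ be the observation in Lemma D.2 for $u=v=\Delta$, and put
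$$\bar Q(z,U)=\mathbf E[(x^\top\Delta)^2\mid U]\ge0.$$
This function is bounded in $L^2$. By Lemma D.2, we may replace $q(\Delta,\Delta)$ in (18) by $\min(\bar Q,\sqrt\sigma)$ at a cost of $o(1)$.

By (8), $\varphi_1'\varphi_2'\le\dot\varphi_1+\dot\varphi_2$. Apply Lemma D.1(i) to (15) with $w=\min(\bar Q/\sqrt\sigma,1)$. By the symmetry among the samples and $p\ge0$, we obtain for $j=1,2$
$$\mathbf E\big[\dot\varphi_j\min(\bar Q(z_n,U),\sqrt\sigma)\big]\le\mathbf E\,\mathbb E_z[p\bar Q]+\frac C{\sqrt\sigma}\le\frac{2\tau}{\beta-1}\mathbb E_z[p]+o(1).$$
The last step is (14). Thus (18) yields
$$\frac1n\frac{d\Psi}{d\epsilon}\ge-2\gamma\tau\,\mathbb E_z[p]-o(1).$$

Three other terms of $\Phi$ vary along the path. The penalty on $T$ contributes $+2\gamma\tau n\,\mathbb E_z[p]$ to the derivative. The penalty $\mathbb E_z[a^2+b]$ contributes $O(\sqrt n)$, by (7) and (10). The last term contributes $n/K$. Hence
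$$\frac1n\frac{d\Phi}{d\epsilon}\ge\frac1K-o(1)>0$$
for large $n$, which contradicts maximality. So $\gamma=0$ for all large $n$. ∎

## B Proofs for Section 3

**Proof of Fact 3.1.** Call the left side $v(t)$. It is bounded and nonincreasing, and mixing couplings shows that it is convex. It is continuous at zero because $\psi$ is Lipschitz in $\omega$. Minimizing over the displacement of each point separately gives $\inf_{t\ge0}\{v(t)+t/(2\tau)\}=\mathbb E_\mu[e_\psi(Y,\Omega;\tau)]$. The claim follows by convex biconjugation. ∎

**Proof of Lemma 3.2.** Put $\mathcal G(\alpha,\mu')=\alpha-\exp(\mathbb E_{\mu'}[\psi_\alpha]-r)$. If $D(\mu'\|\nu)\le r$, the Donsker–Varadhan inequality gives $\mathbb E_{\mu'}[\psi_\alpha]\le r+\log\mathbb E_\nu[\alpha-\ell]$. That is,
$$\mathbb E_\nu[\ell]\le\mathcal G(\alpha,\mu')\qquad\text{for all }\alpha>1.\tag{19}$$
Together with Fact 3.1, this proves "$\le$" in (5).

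For the converse, fix $\mu'$ and $\delta>0$. Let $N_\alpha=\mathbb E_{\mu'}[1/(\alpha-\ell)]$, and let $\nu_\alpha$ have density $1/(N_\alpha(\alpha-\ell))$ with respect to $\mu'$. The function
$$k(\alpha)=D(\mu'\|\nu_\alpha)=\mathbb E_{\mu'}[\psi_\alpha]+\log N_\alpha$$
is continuous and tends to zero as $\alpha\to\infty$. Take the smallest $\alpha\ge1+\delta$ with $k(\alpha)\le r$, and put $s=e^{k(\alpha)-r}\le1$. Either $s=1$ or $\alpha=1+\delta$.

Let $\nu_*$ be a point mass at which $\ell\ge1-\delta$, and set
$$\nu=s\nu_\alpha+(1-s)\nu_*.\tag{20}$$
Then $D(\mu'\|\nu)\le k(\alpha)-\log s=r$ and $\mathbb E_\nu[\alpha-\ell]\le s/N_\alpha+2\delta$. The second inequality says that
$$\mathbb E_\nu[\ell]\ge\mathcal G(\alpha,\mu')-2\delta.\tag{21}$$
Since $\mathcal G(\alpha,\mu')\ge(1-e^{-r})\alpha$, this $\alpha$ lies in $I=[1+\delta,\ (1+2\delta)/(1-e^{-r})]$.

We have shown that $\min_{\alpha\in I}\mathcal G(\alpha,\mu')\le c_r(\mu,t)+2\delta$ for every $\mu'$ in the convex set $\{W_2(\mu',\mu)\le t\}$. The function $\mathcal G$ is concave in $\mu'$. It is continuous and convex in $\alpha$, because geometric means are concave. As $I$ is compact, Fan's minimax theorem [10] gives a single $\alpha\in I$ with
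$$\sup_{\mu'}\mathcal G(\alpha,\mu')\le c_r(\mu,t)+2\delta.$$
By Fact 3.1 this proves (5).

It remains to discretize. Rounding $\alpha$ up to a grid of mesh $\delta$ increases $\mathcal G$ by at most $\delta$. The finitely many resulting functions $\psi_\alpha$ have a common Lipschitz constant $\Lambda'$, and $\psi_\alpha-\Lambda'^2\tau/2\le e_{\psi_\alpha}\le\psi_\alpha$.

Restricting to $\tau\ge\tau_0$ therefore lowers the supremum of the exponent in (5) by at most $\Lambda'^2\tau_0/2$. Rounding $1/\tau$ up to a grid of mesh $\eta$ does not decrease the envelope, and lowers the exponent by at most $\eta\bar t/2$. The exponential is at most $\alpha$, so these losses are uniformly small when $\tau_0$ and $\eta$ are small. ∎

## C Proofs for Section 4

**Proof of Theorem 4.1.** Take the finite set of Lemma 3.2 for $\delta$ and $\bar t=R^2B+1$. Suppose that $\mathcal R(\theta)>\hat c_r(\theta)+\delta$ for some $\|\theta\|^2\le Bn$. Then, for one of its pairs $(\alpha,\tau)$,
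$$\mathbb E_{\mathbb P}\,e^{\psi_\alpha(Y,\theta^\top X)}=\alpha-\mathcal R(\theta)<\exp\Big(\frac1n\sum_ie_{\psi_\alpha}(y_i,\theta^\top x_i;\tau)-\frac{R^2\|\theta\|^2}{2\tau n}-r\Big).$$
Thus the variable $F$ of (3), for $\psi_\alpha$ and $\tau$, exceeds $nr$. By Theorem 2.1 and Markov's inequality, this has probability at most $e^{-nr+o(n)}$. A union bound over the finite set finishes the proof. ∎

**Proof of Theorem 4.2.** For (i), fix a nearly optimal pair $(\alpha,\tau)$ in (5) and apply the law of large numbers. Part (iii) follows from (ii) and upper semicontinuity, because $\hat\mu_{\theta_n}$ converges weakly to $\mu$ in probability on every instance. We prove (ii), taking $R=1$ by scaling. Write $c^\star=c_r(\mu,t)$ and fix $\delta\in(0,1)$.

**Step 1: We choose a nearly worst-case perturbation.**

Take $(\mu',\nu)$ within $\delta$ of the supremum $c^\star$. By (19) and (21), we may assume at a further cost of $2\delta$ that $\nu$ has the form (20).

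Let $\pi_0$ be the law of a triple $(Y,\Omega,V)$ with $(Y,\Omega)\sim\mu$, $(Y,\Omega+V)\sim\mu'$ and $\mathbb EV^2\le t$. Form $\pi_0'$ as in (20): reweight $\pi_0$ by the bounded density of $\nu_\alpha$ at $(Y,\Omega+V)$, and add the point mass with $V=0$.

Now mix both $\pi_0$ and $\pi_0'$ with the law of $(Y,\Omega,0)$, $(Y,\Omega)\sim\mu$, giving the latter weight $\delta$. The resulting laws $\pi,\pi'$ give $\Omega$ and $V$ finite second moments. Under $\pi$ we still have $(Y,\Omega)\sim\mu$. By the convexity of relative entropy,
$$\mathbb E_\pi V^2<t,\qquad D(\pi\|\pi')<r,\qquad\mathbb E_{\pi'}[\ell(Y,\Omega+V)]\ge c^\star-4\delta.$$

**Step 2: We build two models and two decisions.**

Choose $K$ and $\rho>4$ so large that
$$2K^{-2}+(1-2/\sqrt\rho)^{-2}\,\mathbb E_\pi V^2<t,\qquad\Lambda\sqrt{t/\rho}\le\delta.$$
Let $N=\lceil\rho n\rceil$ and $d=N+3$, and let $Z\sim\mathcal N(0,I_N/N)$ be independent of $(Y,\Omega,V)$. For an orthogonal matrix $O$, put
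$$X=OX^\circ,\qquad X^\circ=\big(K\Omega/\sqrt n,\ KV/\sqrt n,\ 0,\ Z\big).$$
Under both $\pi$ and $\pi'$, and for every sequence of matrices $O$, this model is admissible with $X_\parallel=0$. Conditions (i) and (ii) are immediate. Condition (iii) follows from Chebyshev's inequality for $\Omega\Omega'+VV'$ and from $\mathbb E(Z^\top Z')^4=O(n^{-2})$.

The deterministic decision
$$\theta^\circ=\sqrt n\,\big(1/K,\ 0,\ \sqrt{t-K^{-2}},\ 0\big)$$
satisfies $\theta^{\circ\top}X^\circ=\Omega$ and $\|\theta^\circ\|^2=tn$. Hence the $\pi$-model with decision $O\theta^\circ$ is an instance of $(\mu,t)$.

Given the samples, let $w$ be the minimum-norm solution of $Z_i^\top w=V_i$, $i\le n$, and let $\mathcal A=\{\|w\|^2\le(t-2K^{-2})n\}$. The smallest singular value of the matrix with rows $Z_i$ is at least $1-2/\sqrt\rho$ w.p.a. 1 [24]. So $\mathcal A$ holds w.p.a. 1 under $\pi$.

On $\mathcal A$, define
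$$\tilde\theta=\big(\sqrt n/K,\ \sqrt n/K,\ \zeta,\ -w\big),$$
with $\zeta\ge0$ chosen so that $\|\tilde\theta\|^2=tn$. Then $\tilde\theta^\top x_i^\circ=\Omega_i=\theta^{\circ\top}x_i^\circ$ for every $i$. On a fresh sample, however, $\tilde\theta^\top X^\circ=\Omega+V-Z^\top w$. The risk of $O\tilde\theta$ in the $\pi'$-model is therefore at least
$$c^\star-4\delta-\Lambda\|w\|/\sqrt N\ge c^\star-5\delta.$$

**Step 3: We change the measure and use symmetry.**

Let $\mathcal B=\mathcal A\cap\{\hat c(O\tilde\theta)<c^\star-6\delta\}$. In the $\pi'$-model this event implies disappointment, so $\Pr_{\pi'}(\mathcal B)\le e^{-nr+o(n)}$. The bound is uniform in $O$, since reliability holds along every sequence of orthogonal matrices.

Fix $r'$ with $D(\pi\|\pi')<r'<r$. By the law of large numbers, the likelihood ratio of the sample is at most $e^{nr'}$ w.p.a. 1 under $\pi$. Hence, uniformly in $O$,
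$$\Pr\nolimits_\pi(\mathcal B)\le o(1)+e^{nr'}\Pr\nolimits_{\pi'}(\mathcal B)\to0.$$

On $\mathcal A$, the tuples $(\tilde\theta,x_1^\circ,\dots,x_n^\circ)$ and $(\theta^\circ,x_1^\circ,\dots,x_n^\circ)$ have the same Gram matrix, so they differ by an orthogonal map. Let $O$ be Haar distributed and independent of the samples. Then $\hat c(O\tilde\theta)$ and $\hat c(O\theta^\circ)$ have the same conditional law given $(Y_i,\Omega_i,V_i,Z_i)_{i\le n}$.

Thus $\Pr_\pi(\hat c(O\theta^\circ)<c^\star-6\delta)\to0$ on average over $O$, and hence along some deterministic sequence $O_n$. Since $\delta$ is arbitrary, (ii) follows. ∎

**Proof of Corollary 4.3.** (i) Pinsker's inequality gives $\hat c_r\le\hat c_0+\sqrt{r/2}$. Apply Theorem 4.1 with $r<2\delta^2$, and let $r\uparrow2\delta^2$.

(ii) Let $Y$ be a uniform sign independent of $X$. Let $\ell(y,\omega)=\frac12(1-[y\omega])$, where $[\cdot]$ clips to $[-1,1]$. Every decision has risk $1/2$.

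Put $\tilde x_i=x_{i,\perp}\mathbf 1\{\|x_{i,\perp}\|\le2R\}$ and $v=\sum_iy_i\tilde x_i$. By Assumption 1.1(ii), $\mathbb E(\tilde x_1^\top\tilde x_2)^2=O(1/n)$. Hence $\|v\|^2/n\to R^2$ in probability, and $\mathbb E(\tilde x_i^\top v)^2\le C$.

Take $\theta=sv$. We have $|[a]-a|\le a^2$, and only $o_P(n)$ samples are truncated. By Markov's inequality, the empirical loss is at most $\frac12-\frac12sR^2+Cs^2+o(1)$ with probability at least $1/2-o(1)$. The Wasserstein ball adds at most $\frac12\sqrt{\varepsilon_0/n}\,\|\theta\|$. The certificate is thus at most
$$\tfrac12-\tfrac12sR(R-\sqrt{\varepsilon_0})+Cs^2+o(1),$$
which stays below $1/2$ by a fixed margin when $s>0$ is small. ∎

**Proof of Corollary 4.6.** The law of $\hat c(\theta)$ depends only on $\mu$ and $n$. So Theorem 4.2(ii) gives $\hat c(\theta)\ge c_r(\mu,t)-\delta/2$ w.p.a. 1, for every $t>0$. Finally, $c_r(\mu,t)\ge\mathbb E_\mu[\sup_{v^2\le t}\ell(Y,\Omega+v)]$, which increases to $\mathbb E_\mu[\sup_\omega\ell(Y,\omega)]$ as $t\to\infty$. ∎

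## D Technical Preliminary Lemmas

Throughout this appendix, $z$ has finite support, (7) holds, and $\sigma^2=\frac12\log(1/\kappa)\le\log n$. All random vectors are independent of $z$. The norm $\|\cdot\|_p$ is the $L^p$ norm over all randomness, including $z$. We use the Cauchy–Schwarz bound
$$\|\mathbb E_z[wx]\|^2\le\frac{C_0}n\,\mathbb E_z|w|^2.\tag{22}$$

A sequence of random vectors $u\in\mathbb R^d$ is *regular* if $\mathbb E\,e^{h^\top u}\le Ce^{C\|h\|^2}$ for all $h$, with $C$ independent of $n$. Then every moment of $x^\top u$ is bounded uniformly in $\|x\|\le1$, and $\mathbb E\|u\|^4\le Cn^2$. Regularity is preserved by fixed linear combinations and by multiplication by a random sign, under arbitrary dependence.

An *observation* $U$ is a list of boundedly many regular vectors, each perturbed by its own independent $\mathcal N(0,\sigma^2I_d)$ noise.

**Lemma D.1 (Observations carry little information).** Let $U$ be an observation, and let the variables $\mathcal X_w$ and $u$ below be independent of its noise.

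(i) If $\mathbb E\,e^{s\mathcal X_w}\le e^{Cns^2}$ for all indices $w$ and all $0\le s\le1$, then $\mathbb E\,\mathcal X_{w(U)}\le C'n/\sigma$ for every measurable selection $w(U)$.

(ii) If $u$ is regular and $N(U)$ is an orthogonal projection of rank at most $\lceil n/\sigma^2\rceil$, then $\mathbb E\|N(U)u\|^2\le C'n/\sigma^2$. In particular, $\mathbb E\|\mathbb E[u\mid U]\|^2\le C'n/\sigma^2$.

*Proof.* Let $\mathcal I$ be the mutual information between $U$ and all variables other than its noise. Comparison with the law of the noise alone gives $\mathcal I\le Cn/\sigma^2$. As in [20], the Donsker–Varadhan inequality gives, for any family $\mathcal Y_w$ of such variables,
$$\mathbb E\,\mathcal Y_{w(U)}\le\mathcal I+\sup_w\log\mathbb E\,e^{\mathcal Y_w}.$$
For (i), take $\mathcal Y_w=\mathcal X_w/\sigma$.

For (ii), let $N$ be a fixed projection of rank $k$, and let $\Gamma$ be an independent standard Gaussian vector. With $s=1/(8C)$, regularity gives
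$$\mathbb E\,e^{s\|Nu\|^2}=\mathbb E\,e^{\sqrt{2s}\,\Gamma^\top Nu}\le C\,2^{k/2}.$$
Take $\mathcal Y_N=s\|Nu\|^2$. For the last assertion, let $N(U)$ project onto the direction of $\mathbb E[u\mid U]$. ∎

Let $\mathcal T$ be the operator on $L^2(\mathbb P)$ with kernel $n(x^\top x')^2$. It equals $n\mathcal L\mathcal L^*$, where $\mathcal L$ sends a matrix $A$, with the Frobenius norm, to the function $x^\top Ax$. Its squared Hilbert–Schmidt norm is $n^2\mathbb E(x^\top x')^4\le n\kappa$.

Let $\Pi$ be the spectral projection of $\mathcal T$ onto eigenvalues above $\kappa^{1/4}$. Then
$$\operatorname{rank}\Pi\le n\sqrt\kappa,\qquad\mathbb E_z\big|(I-\Pi)(x^\top Ax)\big|^2\le\frac{\kappa^{1/4}}n\|A\|_F^2.\tag{23}$$
For $u,v\in\mathbb R^d$, define the function of $z$
$$q(u,v)=\Pi\big[(x^\top u)(x^\top v)\big].$$
It is symmetric and bilinear in $(u,v)$. For regular $u,v$, the norm $\|q(u,v)\|_2$ is bounded.

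**Lemma D.2 (The function $q$ is a conditional second moment).** Let $u,v$ be regular, with any joint law, and let $U=(U_1,U_2)=(u+\sigma\Gamma_1,v+\sigma\Gamma_2)$ be their observation. Put $Q=(x^\top u)(x^\top v)$ and, for each $z$, $\bar Q=\mathbb E[Q\mid U]$. Then $\|q(u,v)-\bar Q\|_2\to0$.

*Proof.* We bound the two terms of
$$q(u,v)-\bar Q=\Pi(Q-\bar Q)-(I-\Pi)\bar Q.$$

*First term.* Conditional expectation minimizes the mean squared error. So $\|\Pi(Q-\bar Q)\|_2\le\|\Pi(\hat Q-Q)\|_2$, where $\hat Q=(x^\top U_1)(x^\top U_2)$. We have
$$\hat Q-Q=\sigma(x^\top\Gamma_1)(x^\top v)+\sigma(x^\top\Gamma_2)(x^\top U_1).$$
Each summand has the form $\sigma(x^\top\Gamma)\zeta$, with $\Gamma$ independent of the function $\zeta$ and $\|\zeta\|_4\le C\sigma$.

The part where $|\zeta|>\sigma^4$ has squared norm at most $C\sigma^{-2}$. For the remaining part, expand in an orthonormal basis of the range of $\Pi$ and integrate over $\Gamma$. By (22), each coefficient has mean square at most $C_0\sigma^{10}/n$. By (23), their sum is at most $C_0\sigma^{10}\sqrt\kappa\to0$.

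*Second term.* Let $A=\mathbb E[uu^\top+vv^\top\mid U]$ and $k=\lceil n/\sigma^2\rceil$. Let $N$ project onto the top $\min(k,d)$ eigenvectors of $A$. Put
$$A_0=(I-N)\,\mathbb E[uv^\top\mid U]\,(I-N),\qquad Q_0=x^\top A_0x.$$
We have $\|(I-N)A\|\le\operatorname{tr}A/k$. The conditional Cauchy–Schwarz inequality, applied to each column of $A_0$, gives $\|A_0\|_F^2\le(\operatorname{tr}A)^2/k$. Hence $\mathbb E\|A_0\|_F^2\le C\sigma^2n$, and (23) yields
$$\|(I-\Pi)Q_0\|_2^2\le C\sigma^2\kappa^{1/4}\to0.$$

It remains to compare $Q_0$ with $\bar Q$. By Lemma D.1(ii),
$$\|\bar Q-Q_0\|_1\le\|\Sigma\|\,\mathbb E\big[\|Nu\|\|v\|+\|u\|\|Nv\|\big]\le C/\sigma.$$
Since $N$ commutes with $A$, both $|\bar Q|$ and $|Q_0|$ are at most $x^\top Ax$, which is bounded in $L^4$. Interpolation between $L^1$ and $L^4$ gives $\|\bar Q-Q_0\|_2\to0$. ∎

**Lemma D.3 (Approximate Gaussian integration by parts).** Fix $k$. Let $u^1,\dots,u^k$ be regular, with any joint law, and put $\xi_j=x^\top u^j$. Let $h(z,\xi)$ be deterministic and smooth in $\xi\in\mathbb R^k$, with $h$ and each of its $\xi$-derivatives bounded uniformly in $n$ and $z$. Then
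$$\mathbb E\,\Big|\mathbb E_z\Big[\xi_1h(z,\xi)-\sum_{j=1}^kq(u^1,u^j)\,\partial_jh(z,\xi)\Big]\Big|\to0.$$

*Proof.* We first show that for regular $u,v$ and a deterministic complex function $|w|\le1$, the function $f=w\,e^{\mathrm ix^\top v}$ satisfies
$$\mathbb E\,\big|\mathbb E_z\big[f\,(x^\top u-\mathrm i\,q(u,v))\big]\big|\to0.\tag{24}$$
It suffices to prove this without the absolute value. Indeed, the expression is linear in $u$, and multiplying $u$ by the sign of its real or imaginary part preserves regularity.

For a standard Gaussian vector $\Gamma$, put
$$\mathcal E_\Gamma(x)=e^{\mathrm i\sigma x^\top\Gamma+\sigma^2\|x\|^2/2},\qquad\mathcal D_\Gamma(x)=\mathcal E_\Gamma(x)-1-\mathrm i\sigma x^\top\Gamma.$$
Both $\mathcal E_\Gamma-1$ and $\mathcal D_\Gamma$ are centered. Their Hermitian covariance kernels are, respectively,
$$e^{\sigma^2x^\top x'}-1\qquad\text{and}\qquad e^{\sigma^2x^\top x'}-1-\sigma^2x^\top x'.$$
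Moreover, $f\mathcal E_\Gamma$ depends on $(v,\Gamma)$ only through $v+\sigma\Gamma$.

Take $U$, $Q$ and $\bar Q$ as in Lemma D.2. Define
$$\bar f=\mathbb E[f\mid U],\qquad A=n\,\mathbb E_z[fxx^\top],\qquad\bar A=\mathbb E[A\mid U]=n\,\mathbb E_z[\bar fxx^\top].$$
Then $\|\bar A\|\le C_0$. The matrix $n\mathbb E_z[f\mathcal E_{\Gamma_2}xx^\top]$ is a function of $U$, so it approximates $A$ no better than $\bar A$ does. Therefore
$$\mathbb E\|A-\bar A\|_F^2\le n^2\,\mathbb E\big[(x^\top x')^2\,|e^{\sigma^2x^\top x'}-1|\big]\le n\kappa\sigma^2e^{\sigma^2}.\tag{25}$$

Now let $\Gamma$ be a new independent Gaussian vector, put $U_3=v+\sigma\Gamma$, and consider
$$\Xi=n\,\mathbb E_z[f\mathcal E_\Gamma x]-\mathrm i\bar AU_3.$$
This is a function of the observation $(U,U_3)$. Expanding $\mathcal E_\Gamma$ gives
$$\Xi=\big(n\mathbb E_z[fx]-\mathrm i\bar Av\big)+\mathrm i\sigma(A-\bar A)\Gamma+n\mathbb E_z[f\mathcal D_\Gamma x].$$
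The first term has mean squared norm $O(n)$, by (22). By (25) and the covariance of $\mathcal D_\Gamma$, each of the other two has mean squared norm at most $n\kappa\sigma^4e^{\sigma^2}=n\sigma^4\sqrt\kappa=o(n)$. Thus $\mathbb E\|\Xi\|^2\le Cn$.

The last two terms have mean zero given $(u,v,U)$. Lemma D.1(ii) therefore gives
$$\big|\mathbb E\big[u^\top(n\mathbb E_z[fx]-\mathrm i\bar Av)\big]\big|=\big|\mathbb E[u^\top\Xi]\big|=\big|\mathbb E\big[\mathbb E[u\mid U,U_3]^\top\Xi\big]\big|\le\frac{Cn}\sigma.$$
Finally, by Lemma D.2,
$$\tfrac1n\mathbb E[u^\top\bar Av]=\mathbb E\,\mathbb E_z[\bar fQ]=\mathbb E\,\mathbb E_z[f\bar Q]=\mathbb E\,\mathbb E_z[f\,q(u,v)]+o(1).$$
This proves (24).

For general $h$, multiply by a smooth cutoff that equals one on $\|\xi\|\le L$, vanishes on $\|\xi\|\ge2L$, and has gradient bounded uniformly in $L\ge1$. The variables $\xi_j$ and $q(u^1,u^j)$ are bounded in $L^2$, so this changes the expression in the lemma by $O(1/L)$, uniformly in $n$.

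The truncated function equals $\int\hat h(z,\zeta)e^{\mathrm i\zeta^\top\xi}d\zeta$, with $\sup_{n,z}|\hat h(z,\zeta)|\le C_L(1+\|\zeta\|)^{-k-2}$. For each $\zeta$, apply (24) with $u=u^1$, $v=\sum_j\zeta_ju^j$ and $w$ proportional to $\hat h(\cdot,\zeta)$, and use the bilinearity of $q$. The integrand is dominated by a multiple of $(1+\|\zeta\|)^{-k-1}$, so the integral tends to zero. Letting $L\to\infty$ completes the proof. ∎
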